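\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\go}[1]{\xrightarrow{\;#1\;}}
\DeclareMathOperator{\net}{net}

\title{Large deviations and the Hamiltonian of generalised Jackson networks with proportionally shared capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\sloppy

\begin{abstract}
We consider networks with renewal arrivals, i.i.d.\ service requirements and Bernoulli routing whose stations share a convex capacity region in a proportionally fair way. Generalised Jackson networks (GJN) arise when the region is a cube. A trajectorial large deviation principle is proved and its Hamiltonian is found explicitly, extending Puhalskii's formula from the cube to a general region. Interarrival times and service requirements are assumed to have finite means and distribution functions that lie between two powers near zero. Outside the GJN case, their moment generating functions must also be infinite somewhere. Phase-type and gamma laws qualify. For subcritical open networks with a uniform exponential bound on residual times, the quasipotential is shown to govern stationary queue lengths. It is computed for exponential laws and, under deterministic routing, for gamma laws of a common shape.
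\end{abstract}

\section{Introduction}

In a generalised Jackson network every queue has a server of its own. The queue length process obeys a Large Deviation Principle (LDP), see Puhalskii \cite{Puh07} and Lelarge \cite{Lel}, and the associated quasipotential gives the decay of stationary probabilities, see Puhalskii \cite{Puh19a,Puh25}. The main theorem of Puhalskii \cite{Puh26} computes the Hamiltonian of this LDP. It has one term for each arrival stream and one for each server, and the term of an empty station is replaced with its positive part.

This paper extends that theorem to networks whose queues compete for service. The vector of service speeds is chosen from a convex set by the proportionally fair rule of Kelly \cite{Kel}. Besides GJN, this covers multiclass networks under head-of-the-line proportional processor sharing, as in Bramson \cite{Bra}, and bandwidth sharing networks with routing, as in Massouli\'e \cite{Mas}. We show that the Hamiltonian is obtained by weighting the service terms with a proportionally fair allocation and maximising over all such allocations. The positive parts in \cite{Puh26} are what this maximum becomes for a cube.

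In \cite{Puh26} the LDP was already available and the task was to compute a Legendre transform. Here the LDP itself has to be proved, and we know of no earlier one for such networks with routing or with nonexponential laws. The speeds vary within the facets of the orthant, may be discontinuous at its boundary, and may tend to zero there. Feedback makes the empty queues interact, and the reflection mapping of a GJN is not available.

For Markov processes, upper bounds with a maximum of Hamiltonians go back to Dupuis, Ellis and Weiss \cite{DEW}. The strategy of assembling an LDP from local estimates is that of Dupuis and Ellis \cite{DE} and Ignatiouk-Robert \cite{IR}. Explicit deviation functions were found by Atar and Dupuis \cite{AD} for Jackson networks and for one server shared with fixed weights, and by Delcoigne and de La Fortelle \cite{DF} for star networks under the min policy. Vanishing rates are treated by Shwartz and Weiss \cite{SW}. For proportional fairness, Jonckheere and L\'opez \cite{JL} note that the classical trajectorial theory does not apply. By other means they obtain the stationary asymptotics conjectured in \cite{Mas}, for exponential networks without routing and for monotone processor sharing networks.

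Our lower bound has two ingredients. The entropy function with which Bramson \cite{Bra} and Massouli\'e \cite{Mas} prove stability is used to keep a tilted network on a facet. A Harnack-type inequality for the allocation then allows us to correct the errors at a cost comparable to the action, however small the speeds are.

Section \ref{sec:model} describes the model and states the main theorem. Section \ref{sec:stat} deals with stationary queue lengths, and Section \ref{sec:gamma} with explicit quasipotentials and optimal trajectories. The main theorem is proved in the appendices, which do not depend on Sections \ref{sec:stat} and \ref{sec:gamma}.

\section{The network and its Hamiltonian}\label{sec:model}

The buffers are indexed by $\cK=\{1,\ldots,K\}$, and node $0$ stands for the outside. Customers in buffer $k$ are served one at a time, in the order of arrival. Their service requirements are i.i.d.\ copies of $\eta_k$. A served customer moves to node $l\in\{0,\ldots,K\}$ with probability $p_{kl}$. We write $P=(p_{kl})_{k,l\in\cK}$. Each buffer $k$ in a set $\cA\subset\cK$, which may be empty, receives an ordinary renewal stream of rate $\lambda_k$. We put $\lambda_k=0$ for $k\notin\cA$. Interarrival times, requirements and routing decisions are mutually independent.

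It is convenient to regard both servers and arrival streams as \emph{clocks}. Clock $i$ has an origin $o(i)$, a generic requirement $\eta_i$, a rate $\mu_i=1/\E\eta_i$, and a generic destination $\zeta_i$ with law $p_i=(p_{il})_{l=0}^K$. The service clock $k$ has origin $k$. The arrival clock $k'$, for $k\in\cA$, has origin $0$, destination $k$, and the interarrival times as its requirements. Let $N_{il}(b)$ be the number of customers that clock $i$ sends to $l$ during its first $b$ units of work, and let $N_i=(N_{il})_{l=0}^K$.

Throughout, $|\cdot|$ is the $\ell^1$ norm, $e_1,\ldots,e_K$ are the unit vectors of $\R^K$, and $e_0=0$. For an array $F=(F_{il})$ with rows $F_i$, we let
\[
\net F=\sum_{i,l}F_{il}\,(e_l-e_{o(i)}).
\]

The \emph{capacity region} $\cC\subset\R_+^K$ is compact and convex, has nonempty interior, and contains $s'$ whenever $0\le s'\le s\in\cC$. By a choice of units, $\cC\subset[0,1]^K$. For $x\in\R_+^K$, let
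\[
\Phi(x)=\max_{s\in\cC}\sum_{k:\,x_k>0}x_k\ln s_k ,
\]
and let $\Sigma(x)$ be the set of maximisers. Thus $\Sigma(0)=\cC$, and $\Sigma(cx)=\Sigma(x)$ for $c>0$. If $x_k>0$, then by strict concavity all $s\in\Sigma(x)$ have the same $k$-th entry $\sigma_k(x)>0$. If $x_k=0$, we put $\sigma_k(x)=0$. Vectors $s\in\cC$ are extended to arrival clocks by $s_{k'}=1$.

The queue length process $Q$ is defined, jump by jump, by
\begin{equation}\label{eq:dyn}
Q(t)=Q(0)+\net\bigl(N_i(B_i(t))\bigr)_i,\qquad
B_k(t)=\int_0^t\sigma_k(Q(u))\,du,\qquad B_{k'}(t)=t .
\end{equation}
For $\cC=[0,1]^K$ we have $\sigma_k(x)=1_{\{x_k>0\}}$, and these are the equations of a GJN.

Let $\gamma_i=\sup\{g\ge0:\E e^{g\eta_i}<\infty\}$. Our hypotheses are as follows.
\begin{itemize}
\item[(H1)] There is $\kappa\ge1$ such that, for every clock, $\E\eta_i<\infty$ and $t^{\kappa}\le\bP(\eta_i\le t)\le t^{1/\kappa}$ for all small $t>0$.
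\item[(H2)] Either (a) $\gamma_i<\infty$ for every clock, or (b) $\cC=[0,1]^K$, $\cA=\cK$ and the spectral radius of $P$ is less than one.
\end{itemize}
The assumptions of \cite{Puh26} imply (H1) and (H2b). Gamma laws, and phase-type laws with no atom at zero, satisfy (H1) and (H2a). Under (H2a) the network may be open, closed or mixed, at any load, and $\gamma_i=0$ is allowed.

For $u\in\R$ and $\theta\in\R^K$, with $\theta_0=0$, define
\[
\Gamma_i(u)=\inf\{g\in\R:\E e^{-g\eta_i}\le e^{-u}\},\qquad
G_i(\theta)=\Gamma_i\Bigl(\ln\sum_{l=0}^Kp_{il}e^{\theta_l-\theta_{o(i)}}\Bigr)
\]
and
\begin{equation}\label{eq:H}
H(x,\theta)=\sum_{k\in\cA}\Gamma_{k'}(\theta_k)+\max_{s\in\Sigma(x)}\sum_{k=1}^Ks_kG_k(\theta).
\end{equation}
Let $L(x,y)=\sup_\theta(\theta\cdot y-H(x,\theta))$. For $q:[0,T]\to\R_+^K$, let
\[
I_T(q)=\int_0^TL(q(t),\dot q(t))\,dt
\]
if $q$ is absolutely continuous, and $I_T(q)=\infty$ otherwise. We call $I_T(q)$ the action of $q$, and write $Q^n(t)=Q(nt)/n$.

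\begin{theorem}\label{th:main}
Suppose that (H1) and (H2) hold and that the initial queue lengths are deterministic with $Q^n(0)\to x$. Then, for every $T>0$, the processes $Q^n$ obey the LDP in the Skorohod space $\mathbb D([0,T],\R_+^K)$ for rate $n$. The deviation function equals $I_T(q)$ if $q(0)=x$ and is infinite otherwise. In other words, the Hamiltonian of the network is \eqref{eq:H}. The sets $\{q:I_T(q)\le c,\ |q(0)|\le c'\}$ are compact.
\end{theorem}

\begin{remark}
Let $\cC=[0,1]^K$ and $J=\{k:x_k=0\}$. Then $s\in\Sigma(x)$ means that $s_k=1$ for $k\notin J$ and $s_k\in[0,1]$ for $k\in J$. Hence
\[
H(x,\theta)=\sum_{k\in\cA}\Gamma_{k'}(\theta_k)+\sum_{k\in J}G_k(\theta)^++\sum_{k\notin J}G_k(\theta).
\]
In the notation of \cite{Puh26}, $\Gamma_{k'}(\theta_k)=\lambda_kf_k(e^{\theta_k}-1)$, $G_k=\mu_kg_k(h_k)$ and $G_k^+=\mu_kg_k(h_k^+)$, so this is the formula of Theorem 2.1 there. We define $\Gamma_i$ by an infimum because the equation $\E e^{-g\eta_i}=e^{-u}$ may have no solution when $\E e^{\gamma_i\eta_i}<\infty$.
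\end{remark}

\begin{remark}\label{re:hlpps}
Suppose that the buffers are grouped into stations $S$ with one server each, so that $\cC=\{s\ge0:\sum_{k\in S}s_k\le1\text{ for all }S\}$. This is the multiclass network of \cite{Bra}. With $x_S=\sum_{k\in S}x_k$,
\[
H(x,\theta)=\sum_{k\in\cA}\Gamma_{k'}(\theta_k)+\sum_{S:\,x_S>0}\sum_{k\in S}\frac{x_k}{x_S}\,G_k(\theta)+\sum_{S:\,x_S=0}\max_{k\in S}G_k(\theta)^+ .
\]
\end{remark}

\begin{remark}\label{re:delay}
The proof allows the first requirement of each clock $i$ to have a different law on $(0,\infty)$, depending on $n$. These laws must be tight and have bounded exponential moments of each order $g<\gamma_i$.
\end{remark}

\begin{remark}
Hypothesis (H2) is used only in Lemma \ref{le:transfer}, so the upper bound holds without it. We do not know whether the lower bound does, for instance for bounded requirements and a general region.
\end{remark}

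The theorem is proved in Appendices \ref{app:upper} and \ref{app:lower}, after preparations in Appendix \ref{app:prep}. In estimates, $c$ and $C$ denote positive constants whose values may change.

\section{Stationary queue lengths}\label{sec:stat}

We call the network \emph{open and subcritical} if the spectral radius of $P$ is less than one, $\nu=(I-P^T)^{-1}\lambda$ has positive entries, and the vector of loads $\rho_k=\nu_k/\mu_k$ lies in the interior of $\cC$. We also need the following hypothesis.
\begin{itemize}
\item[(H3)] For every clock, $\gamma_i>0$ and $\sup_v\E(e^{g(\eta_i-v)}\mid\eta_i>v)<\infty$ for all $g<\gamma_i$. The supremum is over $v\ge0$ with $\bP(\eta_i>v)>0$.
\end{itemize}
It holds for gamma laws, whose hazard rates tend to $\gamma_i$. It also holds for phase-type laws, whose residuals are mixtures of the absorption times from the accessible phases.

Let $X(t)$ consist of $Q(t)$ and the completed parts of the current requirements. This is a Markov process. The quasipotential is
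\[
V(x)=\inf\{I_T(q):\ T\ge0,\ q(0)=0,\ q(T)=x\}.
\]

\begin{theorem}\label{th:stat}
Suppose that the network is open and subcritical and that (H1)--(H3) hold. Then $V$ is continuous and $c|x|\le V(x)\le C|x|$. For any law of $X(0)$, the laws $t^{-1}\int_0^t\bP(Q(u)\in\cdot)\,du$ are tight as $t\to\infty$. If the law of $\hat Q$ is one of their limit points, in particular if it is a stationary queue length law, then $\hat Q/n$ obeys the LDP for rate $n$ with deviation function $V$.
\end{theorem}

For a GJN the stationary LDP is due to Puhalskii \cite{Puh25}, who does not need the uniform bound in (H3).

\begin{proof}
\emph{Paths of zero action.} Let $\varphi_{0k}=\lambda_k$, $\varphi_{00}=0$ and $\varphi_{kl}=\nu_kp_{kl}$ for $k\in\cK$. Inflow equals outflow at every node, and the arcs with $\varphi_{kl}>0$ form a strongly connected graph on $\{0,\ldots,K\}$. Following \cite{Mas}, put
\begin{equation}\label{eq:V0}
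V_0(x)=\Phi(x)-\sum_kx_k\ln\rho_k .
\end{equation}
Choose $\epsilon>0$ with $(1+\epsilon)\rho\in\cC$. Then $V_0(x)\ge|x|\ln(1+\epsilon)$, so $\max_ks_k/\rho_k\ge1+\epsilon$ whenever $x\ne0$ and $s\in\Sigma(x)$.

By Theorem \ref{th:main}, a path of zero action starts at every point. By Lemmas \ref{le:cost} and \ref{le:repr}, any such path satisfies $\dot q=\sum\varphi_{kl}r_k(e_l-e_k)$, where $r_0=1$, $r_k=s_k/\rho_k$ and $s\in\Sigma(q)$. Apply Lemma \ref{le:entropy} with $s^*=\rho$ and $y=0$. By connectedness, $\sum\varphi_{kl}(\sqrt{r_l}-\sqrt{r_k})^2\ge c$ when $q\ne0$. Therefore, along a path of zero action,
\begin{equation}\label{eq:drain}
V_0(q(t))\text{ is nonincreasing, and }q(t)=0\text{ for }t\ge C|q(0)|.
\end{equation}

\emph{Properties of $V$.} By scaling, $V$ is positively homogeneous. By concatenation,
\begin{equation}\label{eq:sub}
V(q(t))\le V(q(0))+I_t(q).
\end{equation}
Let $z\ne z'$. By strong connectedness, $z'-z=\net F$, where $F\ge0$, $F_{il}=0$ if $p_{il}=0$, and $|F|\le R:=C|z'-z|$. Inequality \eqref{eq:harnack}, applied to the points $0$ and $z+Re_k$, gives $\sigma_k(z+Re_k)\ge cR/(|z|+R)$. Apply Lemma \ref{le:transfer} with $\tau=R$ and compare it with the upper bound of Theorem \ref{th:main}. By compactness of level sets, there is a path from $z$ to $z'$ of action at most $CR\ln(e+|z|/R)$. Hence $V$ is continuous and $V(x)\le C|x|$.

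Next, take a path from $0$ to $\{V_0=2\}$ and continue it with zero action. Restrict it to an interval of length $T$ that starts at the last visit of the original path to $\{V_0=1\}$. The restriction either stays in $\{V_0\ge1\}$ or reaches $\{V_0=2\}$. Such paths form a closed set with bounded initial points. By \eqref{eq:drain}, this set contains no path of zero action if $T$ is large enough. By compactness the action is bounded away from zero on it. Thus $V(x)\ge c|x|$.

\emph{Upper bound.} Fix $0<a'<a<1$, and $T\ge1$ exceeding the constant in \eqref{eq:drain}. For $|x|=1$, with suprema over paths starting at $x$, we claim that
\[
\sup_q\bigl(aV(q(T))-I_T(q)\bigr)<aV(x),\qquad
\sup_q\bigl(a'\max_{t\le T}V(q(t))-I_T(q)\bigr)<aV(x).
\]
The second supremum is at most $a'V(x)$ by \eqref{eq:sub}. The expression under the first is at most $aV(x)-(1-a)I_T(q)$. A sequence along which it tends to $aV(x)$ would thus have a limit point of zero action with $V(q(T))=V(x)>0$, contrary to \eqref{eq:drain}.

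We now use the upper bound in Varadhan's lemma \cite[Lemma 4.3.6]{DZ}. Its moment condition holds because $|Q|$ grows only through arrivals, and $\bP(|N_i(b)|>j)\le e^{gb}(\E e^{-g\eta_i})^j$ for every $g>0$. By (H3) and Remark \ref{re:delay}, Theorem \ref{th:main} applies along any sequence of initial states with $n=|Q(0)|\to\infty$ and $Q(0)/n$ convergent. Hence there is $n_0$ such that, for every initial state with $n=|Q(0)|\ge n_0$,
\[
\E\Bigl(e^{aV(Q(nT))}+\int_0^{nT}e^{a'V(Q(u))}\,du\Bigr)\le e^{aV(Q(0))}.
\]
For the other initial states, the left-hand side with $n$ replaced by $1$ is bounded by a constant $b$. We iterate these bounds $j$ times by the Markov property, as in the usual state-dependent drift criterion. Each step lasts at least one time unit, so
\[
\E\int_0^je^{a'V(Q(u))}\,du\le e^{aV(Q(0))}+bj
\]
for every initial state. For a random initial state, truncate the integrand at a constant, divide by $j$ and use bounded convergence. This gives tightness and $\E e^{a'V(\hat Q)}\le b$. The upper bound follows from Markov's inequality on letting $a'\uparrow1$.

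\emph{Lower bound.} Let $O$ be a neighbourhood of $x$, and let $q$ lead from $0$ to $x$ in time $T$. The Markov property and time averaging give
\[
\bP(\hat Q/n\in O)\ge\bP(|\hat Q|\le\sqrt n)\,\inf\bP\bigl(Q^n(T)\in O\bigr),
\]
the infimum being over initial states with $|Q(0)|\le\sqrt n$. By Theorem \ref{th:main} and Remark \ref{re:delay}, the right-hand side is at least $\exp(-nI_T(q)-o(n))$.
\end{proof}

\section{Optimal trajectories for gamma laws}\label{sec:gamma}

In a Jackson network, optimal trajectories are time reversals of fluid trajectories of the dual network, see Puhalskii \cite{Puh19}. This remains true under sharing. The dual network has the same $\cC$ and $\mu_k$, exponential clocks, arrival rates $\varphi_{k0}$ and routing probabilities $\varphi_{lk}/\nu_k$ from $k$ to $l$. Its loads are again the $\rho_k$.

\begin{theorem}\label{th:gamma}
Suppose that the network is open and subcritical and that all the $\eta_i$ have gamma laws with a common shape parameter $a>0$. Suppose also that either $a=1$ or all the $p_{kl}$ belong to $\{0,1\}$. Then $V=aV_0$, with $V_0$ as in \eqref{eq:V0}. If $w$ is a zero action path of the dual network from $x$ with $w(T)=0$, then $q(t)=w(T-t)$ is an optimal trajectory to $x$. It has a momentum $\theta(t)$ such that, a.e., $\dot q\in\partial_\theta H(q,\theta)$, $H(q,\theta)=0$ and
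\begin{equation}\label{eq:cons}
\theta_k-a\ln\sigma_k(q)=-a\ln\rho_k\ \text{ if }q_k>0,\qquad G_k(\theta)=0\ \text{ if }q_k=0.
\end{equation}
\end{theorem}

\begin{proof}
We have $\Gamma_i(u)=a\mu_i(e^{u/a}-1)$. Under deterministic routing, $H(x,\theta)=aH_1(x,\theta/a)$ and $L=aL_1$, where the subscript refers to $a=1$. So let $a=1$. For $s\in\cC$, with $r_0=1$ and $r_k=s_k/\rho_k$,
\begin{equation}\label{eq:exp}
\sum_is_iG_i(\theta)=\sum_{k,l}\varphi_{kl}r_k(e^{\theta_l-\theta_k}-1),\qquad\sum_{k,l}\varphi_{kl}(r_l-r_k)=0.
\end{equation}

Let $q$ have finite action and let $(s,f)$ be an optimal control for it, as in Lemma \ref{le:repr}. Put $\theta_k=\ln r_k$ if $r_k>0$ and $\theta_k=\ln\epsilon$ otherwise. Since $r_ke^{-\theta_k}\le1$, \eqref{eq:exp} gives $\sum_is_iG_i(\theta)\le C\epsilon$. Hence $\theta\cdot\dot q\le L(q,\dot q)+C\epsilon$. As $\dot q_k=0$ a.e.\ on $\{q_k=0\}$, we obtain $\sum_{k:q_k>0}\dot q_k\ln r_k\le L(q,\dot q)$ a.e. Lemma \ref{le:chain}, which applies by \eqref{eq:llogl}, yields $V_0(q(T))-V_0(q(0))\le I_T(q)$. Thus $V\ge V_0$.

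The dual path satisfies $\dot w=\sum\varphi_{kl}r_l(e_k-e_l)$ with $s\in\Sigma(w)$. It reaches $0$ by \eqref{eq:drain}, and $r>0$ a.e.\ by Lemma \ref{le:entropy}. Reverse time and put $\theta=\ln r$. The velocity $\dot q$ is produced by the flows $\varphi_{kl}r_l=\varphi_{kl}r_ke^{\theta_l-\theta_k}$ from $k$ to $l$. So it is the gradient at $\theta$ of $\sum_is_iG_i$, and that function vanishes at $\theta$ by \eqref{eq:exp}.

If $q_k=0$, the equation $\dot q_k=0$ reads $\sum_lp_{kl}r_l=r_k$, that is, $G_k(\theta)=0$. Therefore $s$ attains the maximum in \eqref{eq:H}, $H(q,\theta)=0$ and $\dot q\in\partial_\theta H(q,\theta)$. Consequently, by the first inequality of Lemma \ref{le:entropy},
\[
I_T(q)=\int_0^T\theta\cdot\dot q\,dt=-\int_0^T\sum_k\dot w_k\ln r_k\,dt\le V_0(x).\qedhere
\]
\end{proof}

For the cube $\sigma_k(q)=1$ when $q_k>0$, and \eqref{eq:cons} is an instance of the conservation of momenta discussed in \cite{Puh26}. Under sharing, the conserved quantity is $\theta_k-a\ln\sigma_k(q)$. For $a=1$ and $P=0$, the decay rate $V_0$ is the one found in \cite{JL}. As a nonexponential example, the network of Remark \ref{re:hlpps} with fixed routes and Erlang laws of order $a$ has
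\[
V(x)=a\sum_S\sum_{k\in S}x_k\ln\frac{x_k}{\rho_kx_S}.
\]

\appendix

\section{Allocations and costs}\label{app:prep}

Part (i) of the next lemma is essentially contained in \cite{Mas}, as is a one-coordinate relative of part (iii).

\begin{lemma}\label{le:alloc}
(i) The map $\Sigma$ has compact convex values and a closed graph. The function $\Phi$ is continuous, $\sigma_k$ is continuous on $\{x_k>0\}$, and $\partial_k\Phi=\ln\sigma_k$ on $(0,\infty)^K$.

(ii) Suppose that $q^n\to q$ and $B^n\to B$ uniformly, $q$ is continuous, and the $B^n$ are absolutely continuous with $\dot B^n\in\Sigma(q^n)$ a.e. Then $\dot B\in\Sigma(q)$ a.e.

(iii) If $z,w\in\R_+^K$, $s\in\Sigma(z)$ and $w_k>0$, then
\begin{equation}\label{eq:harnack}
s_k\le\Bigl(2+\frac{|w-z|}{w_k}\Bigr)\sigma_k(w).
\end{equation}
\end{lemma}

\begin{proof}
(i) The function $\Phi$ is the supremum of the linear functions $\sum x_k\ln s_k$ over $s\in\cC$ with positive entries. So it is convex and lower semicontinuous. Let $x^n\to x$, $s^n\in\Sigma(x^n)$ and $s^n\to s$. Since $s^n_k\le1$,
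\[
\Phi(x)\le\liminf\Phi(x^n)\le\limsup\Phi(x^n)\le\sum_{k:x_k>0}x_k\ln s_k\le\Phi(x).
\]
This proves the closedness and continuity assertions. Convexity of $\Sigma(x)$ is clear. On the open orthant, $\ln\sigma$ is a continuous selection of subgradients of $\Phi$, so it is the gradient.

(ii) Fix $t$ and $\epsilon>0$. By (i), for small $\delta$ and large $n$, the sets $\Sigma(q^n(u))$ with $u\in[t,t+\delta]$ lie in the closed $\epsilon$-neighbourhood of $\Sigma(q(t))$. That neighbourhood is convex, so it contains $(B(t+\delta)-B(t))/\delta$.

(iii) Let $s'=\sigma(w)$. Adding the first order optimality conditions at $w$ and at $z$ gives $\sum_lT_l\le0$, where
\[
T_l=w_l\Bigl(\frac{s_l}{s'_l}-1\Bigr)+z_l\Bigl(\frac{s'_l}{s_l}-1\Bigr)
\]
and a summand with zero weight is omitted. We claim that $T_l\ge-|w_l-z_l|$. This is evident if $w_lz_l=0$. Otherwise we may assume by symmetry that $r=s_l/s'_l\ge1$, and then
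\[
T_l=w_l(r+r^{-1}-2)+(w_l-z_l)(1-r^{-1})\ge-|w_l-z_l|.
\]
Moreover, $T_k\ge w_k(s_k/s'_k-1)-z_k\ge w_k(s_k/s'_k-2)-|w_k-z_k|$. Summation gives $w_k(s_k/s_k'-2)\le|w-z|$.
\end{proof}

For $\alpha,f\in\R^{K+1}$ and $s\ge0$, let
\[
M_i(\alpha)=\Gamma_i\Bigl(\ln\sum_lp_{il}e^{\alpha_l}\Bigr),\qquad
\ell_i(s,f)=\sup_\alpha\bigl(\alpha\cdot f-sM_i(\alpha)\bigr).
\]
The quantity $\ell_i(s,f)$ will be the cost per unit time of making clock $i$ emit the flows $f$ while it runs at speed $s$. We write $\one_l$ for the $l$-th unit vector of $\R^{K+1}$.

\begin{lemma}\label{le:cost}
Assume (H1). The function $M_i$ is finite and convex. The function $\ell_i$ is nonnegative, convex, positively homogeneous and lower semicontinuous. If $\ell_i(s,f)<\infty$, then $f\ge0$, and $f_l=0$ whenever $sp_{il}=0$. We have $\ell_i(s,s\mu_ip_i)=0$, and this is the only zero of $\ell_i(s,\cdot)$ if $\gamma_i>0$. Furthermore, for $f\ge0$,
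\begin{align}
u|f|&\le\ell_i(s,f)+s\Gamma_i(u)&&\text{if }u\ge0,\label{eq:super}\\
|f|\ln\frac{e+|f|}{s}&\le C(1+\ell_i(s,f))&&\text{if }0<s\le1,\label{eq:llogl}\\
\ell_i(1,v\one_l)&\le C(1+v\ln(e+v))&&\text{if }v\ge0,\ p_{il}>0,\ \gamma_i<\infty,\label{eq:arc}\\
\ell_i(1,vp_i)&\le C(1+v\ln(e+v))&&\text{if }v\ge\mu_i.\label{eq:fast}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $i$. The function $\Gamma$ is finite and nondecreasing, with $\Gamma(0)=0$ and $\Gamma\ge-\gamma$. It is convex because its epigraph is $\{(u,g):u+\ln\E e^{-g\eta}\le0\}$. Jensen's inequality gives $\Gamma(u)\ge\mu u$ and $M(\alpha)\ge\mu\,p\cdot\alpha$. If $\gamma>0$, then $M$ is differentiable at $0$ by the implicit function theorem. The qualitative assertions follow.

By (H1), for $g\ge1$,
\[
cg^{-\kappa}\le e^{-1}\bP(\eta\le1/g)\le\E e^{-g\eta}=\int_0^\infty e^{-v}\bP(\eta\le v/g)\,dv\le Cg^{-1/\kappa}.
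\]
Hence $ce^{u/\kappa}-1\le\Gamma(u)\le Ce^{\kappa u}$ for $u\ge0$.

Taking all $\alpha_l$ equal to $u$ gives \eqref{eq:super}. Using it with $u=\kappa^{-1}\ln((e+|f|)/s)$, and then with $u=1$, gives \eqref{eq:llogl}. If $\gamma<\infty$ and $p_l>0$, then $M(\alpha)\ge\Gamma(\alpha_l+\ln p_l)\ge ce^{\alpha_l/\kappa}-C$ for all $\alpha$, which gives \eqref{eq:arc}. Finally, $\ell(1,vp)\le\sup_u(vu-\Gamma(u))$ by Jensen's inequality. For $v\ge\mu$ this supremum may be restricted to $u\ge0$, which gives \eqref{eq:fast}.
\end{proof}

A \emph{control} for $(x,y)$ is a pair $(s,f)$ with $s\in\Sigma(x)$ and $\net f=y$. Its cost is $\sum_i\ell_i(s_i,f_i)$. For continuous $F$ and nondecreasing Lipschitz $B$ on $[0,T]$, both vanishing at $0$, let
\[
\cJ(F,B)=\sup\sum_j\sum_i\ell_i\bigl(B_i(t_j)-B_i(t_{j-1}),\,F_i(t_j)-F_i(t_{j-1})\bigr),
\]
the supremum being over partitions $(t_j)$ of $[0,T]$.

\begin{lemma}\label{le:repr}
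Assume (H1). Then $L(x,y)$ is the least cost of a control for $(x,y)$, and
\[
I_T(q)=\inf\{\cJ(F,B):\ q=q(0)+\net F,\ \dot B\in\Sigma(q)\text{ a.e.}\}.
\]
A path of finite action has a measurable optimal control $(s(t),f(t))$ for $(q(t),\dot q(t))$. The compactness assertion of Theorem \ref{th:main} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:super} and Lemma \ref{le:alloc}(i), the least cost is attained when finite and is lower semicontinuous in $(x,y)$. It is convex in $y$. Its conjugate in $y$ is
\[
\max_{s\in\Sigma(x)}\sum_i\sup_{f_i}\Bigl(\sum_l(\theta_l-\theta_{o(i)})f_{il}-\ell_i(s_i,f_i)\Bigr)=\max_{s\in\Sigma(x)}\sum_is_iG_i(\theta)=H(x,\theta).
\]
So it equals $L(x,y)$. The cost is lower semicontinuous with compact level sets and the constraints are closed, so minimisers can be selected measurably.

If $\cJ(F,B)<\infty$, then $F$ is absolutely continuous by \eqref{eq:super}. For absolutely continuous $F$ we have $\cJ(F,B)=\int_0^T\sum_i\ell_i(\dot B_i,\dot F_i)\,dt$. Here ``$\le$'' is Jensen's inequality, and ``$\ge$'' is Fatou's lemma along dyadic partitions. This proves the formula for $I_T$. Finally, $\cJ$ is lower semicontinuous, its level sets are equicontinuous by \eqref{eq:super} when $\dot B\in\cC$, and the constraints are closed by Lemma \ref{le:alloc}(ii). Compactness follows.
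\end{proof}

The next two lemmas adapt the entropy computation of \cite{Bra,Mas}; compare Lemma 5 in \cite{Mas}.

\begin{lemma}\label{le:chain}
Let $q:[0,T]\to\R_+^K$ be absolutely continuous and let $s(t)\in\Sigma(q(t))$ be measurable. Suppose that the functions $(\dot q_k)^-\ln(1/s_k)$ are integrable, where $0\cdot\infty=0$. Then
\[
\Phi(q(T))-\Phi(q(0))\le\int_0^T\sum_{k:\,q_k>0}\dot q_k\ln s_k\,dt .
\]
\end{lemma}

\begin{proof}
Let $q^\epsilon=q+(\epsilon,\ldots,\epsilon)$. Then $\Phi(q^\epsilon(T))-\Phi(q^\epsilon(0))=\int_0^T\sum_k\dot q_k\ln\sigma_k(q^\epsilon)\,dt$. By \eqref{eq:harnack}, the $k$-th summand is at most $(\dot q_k)^-\ln((K+2)/s_k)$. It vanishes a.e.\ on $\{q_k=0\}$ and tends to $\dot q_k\ln s_k$ on $\{q_k>0\}$. Apply Fatou's lemma.
\end{proof}

\begin{lemma}\label{le:entropy}
Let $\cN\subset\cK$, let $\varphi_{kl}\ge0$ for $k,l\in\cN\cup\{0\}$, and let $s^*\in\cC$ be positive on $\cN$. Let $w\ge0$ be Lipschitz, vanish off $\cN$ and satisfy, a.e.,
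\[
\dot w=\sum_{k,l}\varphi_{kl}r_k(e_l-e_k),\qquad r_0=1,\quad r_k=s_k/s_k^*,\quad s(t)\in\Sigma(w(t)).
\]
Suppose that at each time every $k\in\cN$ with $w_k=0$ can be reached, along arcs on which $\varphi$ is positive, from $0$ or from some $j$ with $w_j>0$. Put $y=\sum\varphi_{kl}(e_l-e_k)$ and $W(x)=\Phi(x)-\sum_{k\in\cN}x_k\ln s^*_k$. Then $W(w)\ge0$, the $r_k$ are positive a.e., and
\begin{align*}
W(w(T))-W(w(0))&\le\int_0^T\sum_{k\in\cN}\dot w_k\ln r_k\,dt\\
&\le\int_0^T\Bigl(\sum_{k\in\cN}y_k(r_k-1)-\sum_{k,l}\varphi_{kl}(\sqrt{r_l}-\sqrt{r_k})^2\Bigr)dt .
\end{align*}
\end{lemma}

\begin{proof}
The definition of $\Phi$ gives $W(w)\ge0$. At almost every time, $w_k=0$ implies $\dot w_k=0$. If $r_k=0$ at such a time, then $w_k=0$, so $r_j=0$ for every $j$ with $\varphi_{jk}>0$. Tracing the arcs backwards leads to a contradiction. So $r>0$ a.e.

The first inequality now follows from Lemma \ref{le:chain}, because $(\dot w_k)^-\le Cs_k$. For the second, $\ln u\le2(\sqrt u-1)$ gives
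\[
\sum_k\dot w_k\ln r_k=\sum_{k,l}\varphi_{kl}r_k\ln\frac{r_l}{r_k}\le\sum_{k,l}\varphi_{kl}\bigl(r_l-r_k-(\sqrt{r_l}-\sqrt{r_k})^2\bigr),
\]
and $\sum\varphi_{kl}(r_l-r_k)=\sum_ky_k(r_k-1)$.
\end{proof}

\section{Proof of Theorem \ref{th:main}: the upper bound}\label{app:upper}

We allow the delays of Remark \ref{re:delay}. Let $B^n(t)=B(nt)/n$. Let $N_i^n$ be the function $b\mapsto N_i(nb)/n$, interpolated linearly between its jumps and restricted to $[0,T]$.

The pairs $(N^n,B^n)$ are exponentially tight in the uniform topology. Indeed, the $B_i^n$ are $1$-Lipschitz, and $\bP(|N_i(nT)|>Rn)\le e^{nT}(\E e^{-\eta_i})^{Rn-1}$. Suppose that $|N_i(nT)|\le Rn$ and that $|N_i^n|$ grows by more than $\epsilon$ on an interval of length $\delta$. Then some $\lceil n\epsilon\rceil-3$ consecutive requirements, not including the first and among the first $Rn$, add up to at most $n\delta$. The probability of this is at most $Rn\,e^{n}(\E e^{-\eta_i/\delta})^{n\epsilon-3}$, and $\E e^{-\eta_i/\delta}\to0$ as $\delta\to0$.

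Given continuous nondecreasing $N$ and $B$ that vanish at $0$, with the $B_i$ being $1$-Lipschitz, let $F_i=N_i\circ B_i$ and $q=x+\net F$. The map $(N,B)\mapsto q$ is continuous. Its value at $(N^n,B^n)$ differs from $Q^n$ by at most $|Q^n(0)-x|+C/n$. In view of exponential tightness and compactness of level sets, it suffices to show that
\begin{equation}\label{eq:local}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1n\ln\bP\bigl(\|(N^n,B^n)-(N,B)\|_\infty<\epsilon\bigr)\le-I_T(q).
\end{equation}
Unless $q\ge0$ and $\dot B\in\Sigma(q)$ a.e., Lemma \ref{le:alloc}(ii) shows that the probability is zero for small $\epsilon$ and large $n$. So assume both properties.

Fix a partition $0=t_0<\dots<t_r=T$. Consider one clock and drop its index. Let $b_j=B(t_j)$, take any $\alpha_j\in\R^{K+1}$ and $g_j>M(\alpha_j)$, and put
\[
Z=\sum_{j=1}^r\Bigl(\alpha_j\cdot\bigl(N(nb_j)-N(nb_{j-1})\bigr)-ng_j(b_j-b_{j-1})\Bigr),
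\]
where $N$ now denotes the unscaled random counting process. The number $\bar g=\max(0,-g_1,\ldots,-g_r)$ is either zero or less than $\gamma$.

Let $(\eta^h,\zeta^h)$ be the $h$-th requirement and destination, and set $n_0=0$. On the event that $|N(nb_j)|=n_j$ for all $j$, we have $Z\le\sum_{h\le n_r+1}Z_h$, with $Z_h$ defined as follows. If $n_{j-1}+2\le h\le n_j$, then $Z_h=\alpha_{j,\zeta^h}-g_j\eta^h$. For the other indices, of which there are at most $r+1$, $Z_h=\max_j|\alpha_j|+\bar g\eta^h$. For fixed $(n_j)$ the $Z_h$ are independent. In the first case $\E e^{Z_h}\le1$, and in the second $\E e^{Z_h}\le C$. Summing over $(n_j)$, we obtain
\[
\E\bigl(e^Z;\ |N(nb_r)|\le Rn\bigr)\le C(Rn+1)^r .
\]

Multiply these bounds over the independent clocks and apply Markov's inequality. The left-hand side of \eqref{eq:local} is at most
\[
-\sum_{i,j}\Bigl(\alpha_{ij}\cdot\bigl(F_i(t_j)-F_i(t_{j-1})\bigr)-g_{ij}\bigl(B_i(t_j)-B_i(t_{j-1})\bigr)\Bigr).
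\]
Optimising over the $g_{ij}$, the $\alpha_{ij}$ and the partition gives $-\cJ(F,B)$. This is at most $-I_T(q)$ by Lemma \ref{le:repr}.\qed

\section{Proof of Theorem \ref{th:main}: the lower bound}\label{app:lower}

\subsection*{Moves}

Let $Y(t)$ be the vector of the remaining parts of the current requirements. The process $(Q,Y)$ is Markov. A sequence of states is said to \emph{approach} $x$ if $Q/n\to x$ and $Y/n\to0$. For a compact set $Z\subset\R_+^K$, we write
\[
x\go{t,\,c,\,R}Z
\]
if, for every sequence of initial states approaching $x$ and every $\epsilon>0$,
\begin{equation}\label{eq:move}
\liminf_{n\to\infty}\frac1n\ln\bP\Bigl(\sup_{u\le t}|Q^n(u)-Q^n(0)|<R+\epsilon,\ \operatorname{dist}(Q^n(t),Z)<\epsilon,\ |Y(nt)|<n\epsilon\Bigr)\ge-c.
\end{equation}
We call this a \emph{move} of duration $t$, cost $c$ and radius $R$.

Moves can be chained. Suppose that $x\go{t,c,R}Z$ and that $z\go{t',c',R'}Z'$ for all $z\in Z$. By a diagonal argument, \eqref{eq:move} holds with $\epsilon$ replaced by some $\epsilon_n\to0$. Among the states that can be reached on this event, choose one that minimises the probability of the second move up to a factor of $2$. Every subsequence of these states has a further subsequence that approaches a point of $Z$. By the Markov property, the two events occur in succession with probability at least $\exp(-n(c+c')-o(n))$. In particular, $x\go{t+t',\,c+c',\,R+R'}Z'$. The same argument applies to any finite chain, and each move keeps its own radius during its own time interval.

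\begin{lemma}\label{le:tube}
Let $b>0$ and $\ell_i(1,m)<\infty$. There are numbers $\epsilon_n\to0$ and events of probability at least $\exp(-nb\,\ell_i(1,m)-o(n))$, determined by the undelayed clock $i$, on which $\sup_{v\le b}|N_i(nv)/n-mv|\le\epsilon_n$ and each requirement begun by $nb$ is at most $n\epsilon_n$.
\end{lemma}

\begin{proof}
Let $d=|m|>0$. Split the initial pairs $(\eta^h,\one_{\zeta^h})$ into $r+1$ blocks of length $\lceil ndb/r\rceil$. Require each block average to be within $r^{-2}$ of $(1/d,m/d)$. For large $r$ the blocks cover more than $nb$ units of work. Since all terms are nonnegative, both conclusions hold for large $n$ with $O(1/r)$ in place of $\epsilon_n$.

The lower bound for open sets in Cram\'er's theorem requires no moment assumptions \cite[Corollary 6.1.6]{DZ}. It bounds the exponential decay rate of this event by $(1+1/r)b$ times
\[
\sup_{\alpha,g}\bigl(\alpha\cdot m-g-d\ln\E e^{\alpha_{\zeta}-g\eta}\bigr).
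\]
Adding a constant to all the $\alpha_l$ does not change the expression, so we may assume that the expectation equals $1$. Then $g\ge M_i(\alpha)$, and the supremum is at most $\ell_i(1,m)$. Now let $r\to\infty$ slowly with $n$.

For $m=0$, apply this result to $\delta\mu_ip_i$, whose cost is at most $\ell_i(1,0)$ by convexity, and let $\delta\to0$ slowly.
\end{proof}

Given $m=(m_i)$, an \emph{$m$-solution} from $x$ on $[0,t]$ is a Lipschitz pair $(w,B)$ with
\[
B(0)=0,\qquad w=x+\net(B_im_i)_i\ge0,\qquad\dot B\in\Sigma(w)\text{ a.e.}
\]
We do not need such solutions to be unique.

\begin{lemma}\label{le:tilt}
Let all the $\ell_i(1,m_i)$ be finite. Suppose that every $m$-solution from $x$ on $[0,t]$ satisfies $B_i(t)\le b_i$ for all $i$, $\sup|w-x|\le R$ and $w(t)\in Z$. Then $x\go{t,c,R}Z$ with $c=\sum_ib_i\ell_i(1,m_i)$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. Impose the events of Lemma \ref{le:tube}, with $b=b_i+\delta$, on the requirements that follow the initial residual ones. For each $n$, pick any realisation in their intersection. The initial residuals are $o(n)$, so $N_i(nv)/n\to m_iv$ uniformly on $[0,b_i+\delta]$.

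Alter the requirements begun after $n(b_i+\delta)$, and their destinations, so that this convergence holds on all bounded intervals. By \eqref{eq:dyn}, the Arzel\`a--Ascoli theorem and Lemma \ref{le:alloc}(ii), the altered pairs $(Q^n,B^n)$ are relatively compact and their limit points are $m$-solutions. So $B_i^n(t)<b_i+\delta$ for large $n$, and the alteration has no effect up to time $t$. Thus the event in \eqref{eq:move} occurs for large $n$. Finally, let $\delta\to0$.
\end{proof}

\subsection*{Motion along a facet}

Let $(s^*,f^*)$ be a control of finite cost for $(x,y)$, where $y_k=0$ whenever $x_k=0$. Put $\varphi_{kl}=\sum_{i:o(i)=k}f^*_{il}$. Let $\cN$ consist of the buffers with $x_k>0$, together with those that can be reached from them or from $0$ along arcs on which $\varphi$ is positive. Let $U=\cK\setminus\cN$.

No flow enters $U$. As $y$ vanishes on $U$, no flow leaves it either. So setting $s_k^*=0$ and $f^*_k=0$ for $k\in U$ gives a control for $(x,y)$ of no greater cost. We call the resulting control \emph{reduced}. Note that $s_k^*>0$ on $\cN$. Indeed, a buffer in $\cN$ with $x_k=0$ has positive inflow, and hence positive outflow.

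\begin{lemma}\label{le:slide}
Let $(s^*,f^*)$ be a reduced control of cost $\Lambda<\infty$. There is a function $\omega(\delta)$, tending to $0$ as $\delta\to0$, such that for small $\delta$
\[
x\go{\delta,\ (\Lambda+\omega(\delta))\delta,\ C\delta}\bigl\{x+\net\hat F\in\R_+^K:\ \hat F_i=(1+\epsilon_i)\delta f_i^*,\ |\epsilon_i|\le\omega(\delta)\bigr\}.
\]
Here $C$ and $\omega$ may depend on $x$ and on the control.
\end{lemma}

\begin{proof}
Let $m_k=\mu_kp_k$ for $k\in U$, which costs nothing. Let $m_i=f_i^*/s_i^*$ for the other clocks. Take any $m$-solution $(w,B)$ from $x$ on $[0,\delta]$. It satisfies $|w-x|\le C\delta$. The set $U$ is initially empty and receives no flow. So it stays empty, and its clocks contribute nothing to $\dot w$.

For small $\delta$, we have $w_k>0$ whenever $x_k>0$. Lemma \ref{le:entropy} therefore applies, with $s=\dot B$. We have $W(x)=0$ because $s^*\in\Sigma(x)$, and $W(w(\delta))\ge0$. Hence
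\[
\int_0^\delta\sum_{k,l}\varphi_{kl}(\sqrt{r_l}-\sqrt{r_k})^2\,du\le\int_0^\delta\sum_{k:\,x_k>0}y_k(r_k-1)\,du .
\]
If $x_k>0$, then $r_k=\sigma_k(w)/\sigma_k(x)$ tends to $1$ uniformly as $\delta\to0$. So the right-hand side is $o(\delta)$. The $r_k$ are bounded, and each $k\in\cN$ is linked by arcs with $\varphi>0$ to $0$ or to a buffer with $x_j>0$. It follows that $\int_0^\delta|r_k-1|\,du=o(\delta)$ for all $k\in\cN$.

Thus $B_i(\delta)=s_i^*\delta+o(\delta)$ for $i\notin U$, uniformly over $m$-solutions. Apply Lemma \ref{le:tilt}, noting that $s_i^*\ell_i(1,m_i)=\ell_i(s_i^*,f_i^*)$.
\end{proof}

\subsection*{Carrying out a prescribed flow}

In the next lemma the constant depends only on the network, and a buffer is charged only for the flow that leaves it. Both features are needed, because the speeds of nonempty buffers are not bounded away from zero.

\begin{lemma}\label{le:transfer}
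Assume (H1) and (H2). Let $z$ and $z'=z+\net F$ belong to $\R_+^K$, where $F\ge0$, $F_{il}=0$ if $p_{il}=0$, and $|F|\le R$. Let $\beta_i\in(0,1]$, with $\beta_i=1$ for arrival clocks. Suppose that for each buffer $k$ with $F_k\ne0$ there are $x^k\in\R_+^K$ and $s^k\in\Sigma(x^k)$ such that $|x^k-z|\le R$ and $s^k_k\ge\beta_k$. Then, for every $\tau>0$,
\[
z\go{\tau,\,c,\,2R}\{z'\},\qquad c=C\Bigl(\tau+\sum_i|F_i|\ln\Bigl(e+\frac{R}{\beta_i\tau}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
\emph{Case (H2a).} By Lemma \ref{le:tilt} with $m=0$ and \eqref{eq:arc}, the network can be held still at cost $C$ per unit time. This settles the case $z=z'$.

Otherwise, decompose $F$ into cycles and simple paths on $\{0,\ldots,K\}$, each path leading from a node with net outflow to a node with net inflow. The number of paths can be taken to be at most the number of arcs. Discard the cycles. Treat the paths in turn, moving the whole mass of a path across one arc at a time. The resulting polygonal line leads from $z$ to $z'$. It stays in $\R_+^K$, because the paths starting at buffer $k$ have total mass $(z_k-z'_k)^+$. Its length is at most $2|F|$. It has a bounded number of steps, to which we allot equal times $\tau'$, so that $\tau/C\le\tau'\le\tau$.

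Consider a step in which clock $i$ moves mass $h\le R$ from $k=o(i)$ to $l\ne k$. Let $w(u)$ be the position when mass $u<h$ has been moved, and let $\varsigma(u)$ be the speed of clock $i$ there. If $k\ne0$, then $w_k(u)\ge h-u$ and $|w(u)-x^k|\le3R$. So $\varsigma$ is continuous, and \eqref{eq:harnack} gives
\begin{equation}\label{eq:speed}
\varsigma(u)\ge\beta_i\,\frac{h-u}{5R}.
\end{equation}
This also holds for arrival clocks, for which $\varsigma=1$.

Cut the step into consecutive pieces $j=1,2,\ldots$ of mass $h_j=2^{-j}h$ and duration $\tau_j=2^{-j}\tau'$. On piece $j$ we have $h-u\ge h_j$. Define $v_j$ by $v_j\tau_j=\int du/\varsigma(u)$, the integral being over that piece. By \eqref{eq:speed},
\[
v_j\le\frac{5R\,2^j}{\beta_i\tau'}.
\]
Take $m_i=v_j\one_l$, and $m=0$ for the other clocks. Along any $m$-solution from the start of the piece, $\dot u=v_j\varsigma(u)$. By separation of variables, it completes the piece in exactly the time $\tau_j$. Clock $i$ performs the work $h_j/v_j\le\tau_j$. By Lemma \ref{le:tilt} and \eqref{eq:arc}, the piece is a move of radius $2h_j$ and cost at most $C(\tau_j+h_j\ln(e+v_j))$.

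These costs add up to at most $C(\tau+h\ln(e+R/(\beta_i\tau)))$. Chain finitely many pieces and hold the network still for the rest of the time $\tau'$. The endpoint can be made arbitrarily close to the end of the step. Since $\epsilon$ in \eqref{eq:move} is arbitrary, the whole step is a move of radius $2h$ with such a cost. It remains to chain the steps, noting that clock $i$ moves a total mass of at most $|F_i|$.

\emph{Case (H2b).} Let $y=(z'-z)/\tau$, $v=|y|+\max_i\mu_i$ and $d=(I-P^T)^{-1}(v,\ldots,v)^T$. Take $m_k=d_kp_k$ and $m_{k'}=(y_k+v)p_{k'}$. An $m$-solution from $z$ has the form
\[
w(u)=z+yu+(I-P^T)\chi(u),\qquad\chi_k(u)=d_k(u-B_k(u)).
\]
The function $\chi_k$ is nondecreasing and increases only when $w_k=0$. Also $z+yu\ge0$ for $u\le\tau$. Looking at the last point of increase of $\chi_k$ up to time $u$, we find that $\chi(u)\le P^T\chi(u)$. Hence $\chi=0$ and $w(u)=z+yu$. By Lemma \ref{le:tilt} and \eqref{eq:fast}, the cost is at most $C\tau(1+|y|\ln(e+|y|))$. Since $\tau|y|\le2|F|\le2R$, the claim follows.
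\end{proof}

\subsection*{Completion of the proof}

Let $q(0)=x$ and $I_T(q)<\infty$, and put $\Lambda(t)=L(q(t),\dot q(t))$. For almost all $t$, $\dot q_k(t)=0$ whenever $q_k(t)=0$. So we may choose a measurable optimal control $(s(t),f(t))$ that is reduced a.e. Let $\psi_k=|f_k|\ln(1/s_k)$, with $\psi_k=0$ when $f_k=0$. By \eqref{eq:llogl},
\begin{equation}\label{eq:int}
\sum_k\psi_k+|f|\ln(e+2|f|)\le C(1+\Lambda)\quad\text{a.e.}
\end{equation}
Suppose that $\int|f_k|>0$ on some interval. Averaging with respect to $|f_k(u)|\,du$ yields a time $u$ in that interval such that $s(u)\in\Sigma(q(u))$ and $\beta_k=s_k(u)>0$ satisfies
\begin{equation}\label{eq:beta}
\ln(1/\beta_k)\int|f_k|\le\int\psi_k .
\end{equation}

\emph{A rough bound on every interval.} Let $t<t'$. Apply Lemma \ref{le:transfer} with $F=\int_t^{t'}f$, $\tau=t'-t$, $R=2|F|$ and the $\beta_k$ of \eqref{eq:beta}. By Jensen's inequality, $|F|\ln(e+2|F|/\tau)\le\int_t^{t'}|f|\ln(e+2|f|)$. In view of \eqref{eq:int}, there is a move from $q(t)$ to $q(t')$ of duration $t'-t$ with
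\begin{equation}\label{eq:rough}
\text{cost }\ C\int_t^{t'}(1+\Lambda)\,du\quad\text{and radius }\ 4\int_t^{t'}|f|\,du .
\end{equation}
Here $C$ depends only on the network.

\emph{A sharp bound near almost every time.} Fix $\epsilon>0$. Let $t<T$ be a Lebesgue point of $f$, $\Lambda$ and the $\psi_k$ at which the control is optimal and reduced. Let $a\in(0,1)$.

Starting at $q(t)$, make the move of Lemma \ref{le:slide} of duration $(1-a)\delta$. Its cost is at most $\Lambda(t)\delta+o(\delta)$, and it ends at a point $z=q(t)+\net\hat F$. The flow still to be carried out is
\[
F=\int_t^{t+\delta}f\,du-\hat F=a\delta f(t)+o(\delta),
\]
uniformly over the possible $\hat F$. If $f_{il}(t)=0$, then $\hat F_{il}=0$. Hence $F\ge0$ for small $\delta$. Also $z+\net F=q(t+\delta)$.

Apply Lemma \ref{le:transfer} with $\tau=a\delta$ and $R=C_t\delta$, where $C_t$ does not depend on $a$ or $\delta$. If $f_k(t)\ne0$, take $\beta_k=s_k(t)>0$. If $f_k(t)=0$ and $F_k\neq0$, take $\beta_k$ from \eqref{eq:beta}. In the latter case $F_k=\int_t^{t+\delta}f_k$ and $\psi_k(t)=0$, so $|F_k|\ln(1/\beta_k)=o(\delta)$. The second move therefore costs at most $C'_t\,a\ln(e/a)\,\delta+o(\delta)$, with $C'_t$ independent of $a$.

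Choose $a$ small and chain the two moves. For all small enough $\delta$, we obtain a move from $q(t)$ to $q(t+\delta)$ of duration $\delta$ with
\begin{equation}\label{eq:sharp}
\text{cost }\ \int_t^{t+\delta}(\Lambda+\epsilon)\,du\quad\text{and radius }\ \epsilon .
\end{equation}
We may also assume that $q$ oscillates by at most $\epsilon$ on $[t,t+\delta]$.

\emph{Assembling the moves.} The intervals on which \eqref{eq:sharp} holds form a Vitali cover of almost all of $[0,T]$. So finitely many disjoint ones can be chosen whose complement has as small a measure as we wish. That complement is a finite union of intervals. By absolute continuity of the integral, we can arrange that the costs in \eqref{eq:rough} for these intervals add up to at most $\epsilon$, and likewise the radii.

Chain all these moves in chronological order. For every sequence of initial states approaching $x$, we obtain
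\[
\liminf_{n\to\infty}\frac1n\ln\bP\Bigl(\sup_{t\le T}|Q^n(t)-q(t)|<3\epsilon\Bigr)\ge-I_T(q)-(T+1)\epsilon .
\]
The first requirements are tight, so $|Y(0)|\le\sqrt n$ with probability tending to one. Hence the bound also holds for the initial conditions of Theorem \ref{th:main} and Remark \ref{re:delay}. Since $\epsilon$ is arbitrary, this is the lower bound. Together with Appendix \ref{app:upper} and Lemma \ref{le:repr}, it proves Theorem \ref{th:main}.\qed

\end{document}
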